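\documentclass[a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\curl}{\mathbf{curl}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sr}{\mathcal{S}}
\newcommand{\HH}{\mathbb{H}}

\title[A short proof for time-periodic eddy current control]{A short proof of the a posteriori error estimate for the optimal control of time-periodic eddy current problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note gives a short proof of Wolfmayr's functional a posteriori error estimate for the unconstrained distributed optimal control of linear time-periodic eddy current problems in a conducting domain. In each Fourier mode, the errors of the state and of the adjoint state form one quaternion-valued field, which solves a single equation of eddy current type. The estimate follows by testing this equation with its solution and taking the modulus. No inf-sup condition is used, and the constant is smaller than the original one unless the cost parameter equals one, in which case the two agree. The same computation gives the estimate for the forward problem, whose original form needs either a gauge assumption or a modified constant at low frequencies.
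\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

We consider guaranteed error bounds for a time-periodic eddy current optimal control problem and for its state equation. The main result of Wolfmayr \cite[Theorem 2]{W} bounds the error of any conforming approximation of the optimality system by four computable residuals. Our aim is a simpler proof of that theorem, with the same norm and residuals and with no additional assumption.

Estimates of functional type are due to Repin, see the book \cite{Repin}. Langer, Repin and Wolfmayr \cite{LRW} obtained them for time-periodic parabolic optimal control, and \cite{W} carries their argument over to eddy currents. That argument introduces half derivatives and conjugate Fourier series $v^\perp$ in time, together with identities and orthogonality relations for them. It then evaluates the bilinear form of the optimality system on three pairs of test functions and estimates the norm of their sum. The outcome is an inf-sup condition, which is applied to the error.

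The individual Fourier modes of such systems have been studied for the purpose of preconditioning, by Kolmbauer and Langer \cite{KL} for eddy currents and by Krendl, Simoncini and Zulehner \cite{KSZ} for parabolic equations in complex form. The scaling of the adjoint state used below, and the stability constant $1/\sqrt3$, are known from this line of work. Block matrix algebra related to ours underlies the splitting iteration in \cite{Salkuyeh}.

For a single time-harmonic equation there is a familiar shortcut: one tests with the solution and takes the complex modulus. Anjam and Pauly use it in their work on functional estimates \cite[Remark 2.11]{AP}. Our contribution is the observation that the shortcut applies to the whole optimality system if complex numbers are replaced by quaternions. The relation $ij=-ji$ reverses time in the adjoint equation, and $j^2=-1$ produces the coupling. Quaternion-valued inner products are classical, see \cite{GS}, but we do not know of an earlier use for this estimate. Conjugate series, their orthogonality relations, the special test function and the inf-sup condition are then no longer needed. All cancellations are contained in $q\bar q=|q|^2$, and the only analytic tools are Parseval's identity, Green's formula and the Cauchy--Schwarz inequality.

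Sections \ref{sec:model} and \ref{sec:fourier} fix the problem and the notation. Section \ref{sec:weak} contains the weak formulations and the only lemma. The forward problem is treated in section \ref{sec:forward}. The main theorem is proved in section \ref{sec:ocp}, independently of section \ref{sec:forward}, and section \ref{sec:conclusions} concludes.

\section{Model problem}
\label{sec:model}

Fix a bounded Lipschitz domain $\Omega\subset\mathbb R^3$, a period $T>0$ and a cost parameter $\alpha>0$, and put $Q=\Omega\times(0,T)$ and $\omega=2\pi/T$. The conductivity and the reluctivity are functions $\sigma,\nu\in L^\infty(\Omega)$ with
\[
\sigma\ge\underline\sigma>0,\qquad \nu\ge\underline\nu>0 .
\]
The forward problem is
\begin{equation}
\label{eq:forward}
\sigma\partial_t y+\curl(\nu\curl y)=u\quad\text{in }Q,
\end{equation}
where the vector field $y$ is $T$-periodic in time and has vanishing tangential trace on $\partial\Omega$. Given a desired state $y_d\in L^2(Q)^3$, the control problem is to minimize $\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2$ subject to \eqref{eq:forward}. Here and below, $\|\cdot\|$ is the norm of $L^2(Q)^3$. As in \cite{W}, we work with the reduced optimality system, in which $u=-\alpha^{-1}p$ and
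\begin{equation}
\label{eq:kkt}
\begin{aligned}
\sigma\partial_t y+\curl(\nu\curl y)+\alpha^{-1}p&=0,\\
-\sigma\partial_t p+\curl(\nu\curl p)-y&=-y_d .
\end{aligned}
\end{equation}
The adjoint state $p$ satisfies the same boundary and periodicity conditions as $y$. The assumption of \cite{W} that $y_d$ is weakly divergence-free will not be needed.

\section{Fourier space setting}
\label{sec:fourier}

Let $V=H_0^{\curl}(\Omega)$ be the space of real fields $v\in L^2(\Omega)^3$ with $\curl v\in L^2(\Omega)^3$ and vanishing tangential trace, and let $\|\cdot\|_\Omega$ be the $L^2$-norm on $\Omega$. We use the complex Fourier coefficients
\[
v_k=\frac1T\int_0^T v(\cdot,t)\exp(-ik\omega t)\,dt,\quad k\in\mathbb Z,
\qquad\text{so that}\qquad
\|v\|^2=T\sum_{k}\|v_k\|_\Omega^2 .
\]
Put $\|z\|_k^2=(1+|k|\omega)\|z\|_\Omega^2+\|\curl z\|_\Omega^2$. Errors are measured in the norm and the seminorm
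\[
\|v\|_X^2=T\sum_k\|v_k\|_k^2,\qquad
|v|_X^2=T\sum_k\big(|k|\omega\|v_k\|_\Omega^2+\|\curl v_k\|_\Omega^2\big)
\]
of the space $X=\{v\in L^2(0,T;V):\|v\|_X<\infty\}$. Approximations and auxiliary fluxes are taken from
\begin{align*}
Y&=\{\eta\in L^2(0,T;V):\ \partial_t\eta\in L^2(Q)^3,\ \eta(0)=\eta(T)\},\\
Z&=\{\tau\in L^2(Q)^3:\ \curl\tau\in L^2(Q)^3\}.
\end{align*}
For $\eta\in Y$ we have $(\partial_t\eta)_k=ik\omega\eta_k$, and hence $Y\subset X$. In \cite{W}, the spaces $X$, $Y$, $Z$ are called $H^{\curl,1/2}_{0,per}(Q)$, $H^{\curl,1}_{0,per}(Q)$, $H^{\curl,0}(Q)$. The norm and the seminorm are written there with cosine and sine coefficients. They equal ours because $v_{\pm k}=(v_k^c\mp iv_k^s)/2$ for $k\ge1$.

The quaternions $\HH$ are the real algebra with basis $1,i,j,ij$ and relations $i^2=j^2=-1$, $ij=-ji$. (The letter $k$ always denotes a Fourier mode.) Conjugation changes the signs of $i,j,ij$, and $|q|$ is the Euclidean length in this basis. We recall that
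\[
q\bar q=|q|^2,\qquad |qr|=|q||r|,\qquad |a+jb|^2=|a|^2+|b|^2
\qquad(q,r\in\HH,\ a,b\in\mathbb C).
\]
For $f,v\in L^2(\Omega;\HH^3)$ with components $f^l,v^l$ we set
\[
(f,v)_\Omega=\int_\Omega\sum_{l=1}^3 f^l\,\overline{v^l}\,dx\in\HH .
\]
Since the modulus is multiplicative, the usual Cauchy--Schwarz inequality gives $|(f,v)_\Omega|\le\|f\|_\Omega\|v\|_\Omega$. Finally, let $V_\HH=V+iV+jV+ijV$, with $\curl$ acting on each of the four real fields.

\section{Weak formulations}
\label{sec:weak}

All equations on $\Omega$ are understood weakly: they are tested with $v\in V$, and a term $\curl g$ with $g\in L^2$ stands for $(g,\curl v)_\Omega$. If $g$ has a curl in $L^2$, this equals $(\curl g,v)_\Omega$ by Green's formula.

The weak space-time formulations in \cite{W} have trial and test space $X$. The time derivative enters through the form $T\sum_k ik\omega(\sigma y_k,v_k)_\Omega$, written there as $(\sigma\partial_t^{1/2}y,\partial_t^{1/2}v^\perp)$. Trigonometric polynomials with coefficients in $V$ are dense in $X$, so these formulations split into modes. Thus $y\in X$ is a weak solution of \eqref{eq:forward} if and only if
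\begin{equation}
\label{eq:forward-k}
\curl(\nu\curl y_k)+ik\omega\sigma y_k=u_k
\end{equation}
for all $k\in\mathbb Z$, and $(y,p)\in X^2$ is a weak solution of \eqref{eq:kkt} if and only if, for all $k\in\mathbb Z$,
\begin{equation}
\label{eq:kkt-k}
\begin{aligned}
\curl(\nu\curl y_k)+ik\omega\sigma y_k+\alpha^{-1}p_k&=0,\\
\curl(\nu\curl p_k)-ik\omega\sigma p_k-y_k&=-y_{d,k}.
\end{aligned}
\end{equation}
Both problems will turn out to be instances of the following equation.

\begin{lemma}
\label{lem}
Let $\lambda,\kappa\in\mathbb R$ and $f,g\in L^2(\Omega;\HH^3)$. If $z\in V_\HH$ solves
\begin{equation}
\label{eq:quat}
\curl(\nu\curl z)+(i\lambda\sigma-j\kappa)z=f+\curl g,
\end{equation}
then
\begin{equation}
\label{eq:energy}
\Big(\underline\nu^2\|\curl z\|_\Omega^4+\underline\sigma^2\lambda^2\|z\|_\Omega^4+\kappa^2\|z\|_\Omega^4\Big)^{1/2}
\le\|f\|_\Omega\|z\|_\Omega+\|g\|_\Omega\|\curl z\|_\Omega .
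\end{equation}
\end{lemma}

\begin{proof}
Replacing a test field $v\in V$ by $qv$, with constant $q\in\HH$, multiplies every term on the right by $\bar q$. Hence all fields in $V_\HH$ are admissible test fields. Testing with $z$ gives
\[
\int_\Omega\nu|\curl z|^2\,dx+i\lambda\int_\Omega\sigma|z|^2\,dx-j\kappa\int_\Omega|z|^2\,dx
=(f,z)_\Omega+(g,\curl z)_\Omega .
\]
The three integrals are real and $1,i,j$ are orthonormal. Taking the modulus of both sides yields \eqref{eq:energy}.
\end{proof}

\section{A posteriori error estimate for the forward problem}
\label{sec:forward}

Let $V^0=\{v\in V:\curl v=0\}$, a closed subspace of $L^2(\Omega)^3$. The Friedrichs inequality on bounded Lipschitz domains, see e.g.\ \cite{ABDG}, provides a constant $C_F=C_F(\Omega)$ with
\[
\|v\|_\Omega\le C_F\|\curl v\|_\Omega\qquad\text{for all $v\in V$ that are $L^2$-orthogonal to $V^0$.}
\]
It is used only in this section.

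\begin{theorem}
\label{thm:forward}
Let $y\in X$ be a weak solution of \eqref{eq:forward} with $u\in L^2(Q)^3$. For $\eta\in Y$ and $\tau\in Z$ put
\[
\Sr_1=u-\sigma\partial_t\eta-\curl\tau,\qquad \Sr_2=\tau-\nu\curl\eta .
\]
Then
\begin{equation}
\label{eq:forward-est}
|y-\eta|_X\le\frac{\sqrt2}{\min\{\underline\nu,\underline\sigma\}}\big(C\|\Sr_1\|+\|\Sr_2\|\big)
\end{equation}
holds with $C=\max\{C_F,\omega^{-1/2}\}$. If the error satisfies $\|y-\eta\|\le C_F\|\curl(y-\eta)\|$, then \eqref{eq:forward-est} holds with $C=C_F$.
\end{theorem}

\begin{proof}
Let $e=y-\eta$. By \eqref{eq:forward-k}, the coefficient $e_k$ solves \eqref{eq:quat} with $\lambda=k\omega$, $\kappa=0$, $f=\Sr_{1,k}$ and $g=\Sr_{2,k}$. We use $a+b\le\sqrt2\,(a^2+b^2)^{1/2}$ in \eqref{eq:energy} and sum over $k$ to get
\[
\frac{\min\{\underline\nu,\underline\sigma\}}{\sqrt2}\,|e|_X^2\le\|\Sr_1\|\,\|e\|+\|\Sr_2\|\,\|\curl e\| .
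\]
Since $\|\curl e\|\le|e|_X$, it suffices to have $\|e\|\le C|e|_X$. This proves the second claim. For the first, note that adding a time-independent field from $V^0$ to $y$ changes neither \eqref{eq:forward-k} nor \eqref{eq:forward-est}. So we may assume that $e_0$ is orthogonal to $V^0$. Then $\|e_0\|_\Omega\le C\|\curl e_0\|_\Omega$, while $1\le C^2|k|\omega$ for $k\ne0$. Hence $\|e\|\le C|e|_X$.
\end{proof}

\begin{remark}
In \cite[Theorem 1]{W}, the estimate is stated with $C=C_F$ for all $\eta\in Y$. Theorem \ref{thm:forward} confirms this if $\omega C_F^2\ge1$, but for low frequencies a gauge assumption is necessary. Take $\sigma=\nu=1$, $u=y=\tau=0$ and $\eta=\cos(\omega t)\nabla\psi$ with $0\ne\psi\in C_c^\infty(\Omega)$. Then $|\eta|_X=\sqrt\omega\,\|\eta\|$, $\|\Sr_1\|=\omega\|\eta\|$ and $\Sr_2=0$, so \eqref{eq:forward-est} forces $C\ge(2\omega)^{-1/2}$. The main theorem needs no such restriction.
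\end{remark}

\section{A posteriori error estimate for the optimal control problem}
\label{sec:ocp}

For approximations $\eta,\zeta\in Y$ of $y,p$ and for fluxes $\tau,\rho\in Z$, the residuals of \cite{W} are
\begin{align*}
\R_1&=\sigma\partial_t\zeta-\curl\rho+\eta-y_d, & \R_2&=\tau-\nu\curl\eta,\\
\R_3&=\sigma\partial_t\eta+\curl\tau+\alpha^{-1}\zeta, & \R_4&=\rho-\nu\curl\zeta .
\end{align*}
We abbreviate
\[
m=\min\{\alpha^{-1/2},\underline\nu,\underline\sigma\},\qquad A=\max\{\alpha,\alpha^{-1}\}.
\]

\begin{theorem}
\label{thm:main}
Let $(y,p)\in X^2$ be a weak solution of \eqref{eq:kkt}. For all $\eta,\zeta\in Y$ and $\tau,\rho\in Z$,
\begin{equation}
\label{eq:weighted}
\|y-\eta\|_X^2+\frac1\alpha\|p-\zeta\|_X^2
\le\frac3{m^2}\Big(\|\R_2\|^2+\|\R_3\|^2+\frac1\alpha\big(\|\R_1\|^2+\|\R_4\|^2\big)\Big).
\end{equation}
In particular,
\begin{equation}
\label{eq:main}
\big(\|y-\eta\|_X^2+\|p-\zeta\|_X^2\big)^{1/2}
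\le\frac{\sqrt{3A}}{m}\big(\|\R_1\|^2+\|\R_2\|^2+\|\R_3\|^2+\|\R_4\|^2\big)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
Put $e=y-\eta$, $d=p-\zeta$ and $\kappa=\alpha^{-1/2}$. Fix $k\in\mathbb Z$ and let $\lambda=k\omega$. By \eqref{eq:kkt-k} and the definition of the residuals,
\begin{align*}
\curl(\nu\curl e_k)+i\lambda\sigma e_k+\kappa^2d_k&=-\R_{3,k}+\curl\R_{2,k},\\
\curl(\nu\curl d_k)-i\lambda\sigma d_k-e_k&=\R_{1,k}+\curl\R_{4,k}.
\end{align*}
Multiply the second equation on the left by $\kappa j$ and add it to the first. Since
\[
(i\lambda\sigma-j\kappa)(e_k+\kappa jd_k)=(i\lambda\sigma e_k+\kappa^2d_k)+\kappa j(-i\lambda\sigma d_k-e_k),
\]
the result is \eqref{eq:quat} with
\[
z=e_k+\kappa jd_k,\qquad f=-\R_{3,k}+\kappa j\R_{1,k},\qquad g=\R_{2,k}+\kappa j\R_{4,k}.
\]
The left-hand side of \eqref{eq:energy} is at least $m\|z\|_k^2/\sqrt3$, because $a+b+c\le\sqrt3\,(a^2+b^2+c^2)^{1/2}$. The right-hand side is at most $(\|f\|_\Omega^2+\|g\|_\Omega^2)^{1/2}\|z\|_k$. Therefore $\|z\|_k^2\le3m^{-2}(\|f\|_\Omega^2+\|g\|_\Omega^2)$, that is,
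\[
\|e_k\|_k^2+\kappa^2\|d_k\|_k^2\le\frac3{m^2}\Big(\|\R_{2,k}\|_\Omega^2+\|\R_{3,k}\|_\Omega^2+\kappa^2\big(\|\R_{1,k}\|_\Omega^2+\|\R_{4,k}\|_\Omega^2\big)\Big).
\]
Multiplying by $T$ and summing over $k$ gives \eqref{eq:weighted}. The larger of the weights $1$ and $1/\alpha$ is $A$ times the smaller one, which gives \eqref{eq:main}.
\end{proof}

Theorem 2 of \cite{W} is the estimate \eqref{eq:main} with $\sqrt{3A}/m$ replaced by
\[
\frac1{\underline c}=\frac{(1+2A)^{1/2}}{m\min\{\sqrt\alpha,1/\sqrt\alpha\}}=\frac{\sqrt{(1+2A)A}}{m}.
\]
As $A\ge1$, that theorem is now proved in full, with a smaller constant whenever $\alpha\ne1$. The following remarks are not needed for the proof.

\begin{remark}
Lemma \ref{lem} also shows that \eqref{eq:kkt} has exactly one weak solution. Let $\lambda=k\omega$ and $\kappa=\alpha^{-1/2}$. Regard $V_\HH$ as a real Hilbert space with norm $\|\cdot\|_k$, and let $L$ be the bounded operator that represents the bilinear form
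\[
\operatorname{Re}\big[(\nu\curl z,\curl v)_\Omega+((i\lambda\sigma-j\kappa)z,v)_\Omega\big].
\]
The equation $Lz=r$ is \eqref{eq:quat} with $f=(1+|\lambda|)r$ and $g=\curl r$, so \eqref{eq:energy} gives $\|Lz\|_k\ge m\|z\|_k/\sqrt3$. The adjoint of $L$ corresponds to $(-\lambda,-\kappa)$ and obeys the same bound. Hence $L$ is invertible. Now \eqref{eq:kkt-k} is \eqref{eq:quat} with $z=y_k+\kappa jp_k$, $f=-\kappa jy_{d,k}$ and $g=0$. It therefore has a unique solution, and $\|z\|_k\le\sqrt3\,\kappa\|y_{d,k}\|_\Omega/m$. By uniqueness, $y_{-k},p_{-k}$ are the complex conjugates of $y_k,p_k$, so the modes sum to a real pair in $X^2$.
\end{remark}

\begin{remark}
The three components of the identity in the proof of Lemma \ref{lem} correspond to the three evaluations of the bilinear form in \cite[Lemma 3]{W}. There one must also bound the squared $X^2$-norm of the test pair
\[
\big(y-\alpha^{-1/2}(p+p^\perp),\ p+\alpha^{1/2}(y-y^\perp)\big).
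\]
The bound used, $(1+2A)(\|y\|_X^2+\|p\|_X^2)$, omits a cross term. For instance, let $\alpha=4$ and $p=y/5$, where $y$ has mean zero in time and $\|y\|_X=1$. Then $y$ and $y^\perp$ are orthonormal in $X$, the squared norm is $9.66$, and the bound is $9.36$. This step has no counterpart in our proof.
\end{remark}

\begin{remark}
\label{rem:sharp}
Lemma \ref{lem} even yields the best numerical factor in \eqref{eq:weighted}, which is $\Lambda=1+\sqrt{3/2}$ in place of $3$. With $a=\|z\|_\Omega^2$, $b=\|\curl z\|_\Omega^2$ and $c=|\lambda|a$, inequality \eqref{eq:energy} implies
\[
m^2(a^2+b^2+c^2)\le(\|f\|_\Omega^2+\|g\|_\Omega^2)(a+b).
\]
The largest eigenvalue of the quadratic form $(a+b+c)(a+b)$ is $\Lambda$. Thus $m^2\|z\|_k^2\le\Lambda(\|f\|_\Omega^2+\|g\|_\Omega^2)$, and we sum as before.

For equality, take $\alpha=\sigma=\nu=1$, $y_d=y=p=0$, $\Omega=(0,\sqrt2\pi)^3$ and
\[
\eta=\cos(\omega t)\big(0,0,\sin\tfrac{x_1}{\sqrt2}\sin\tfrac{x_2}{\sqrt2}\big),\quad
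\zeta=0,\quad \tau=\tfrac12\curl(\eta-\partial_t\eta),\quad \rho=\tfrac12\curl\eta .
\]
Since $\curl\curl\eta=\eta$, the squared error is $(2+\omega)\|\eta\|^2$, and the squared residuals sum to $(1+\omega^2/2)\|\eta\|^2$. For $\omega=\sqrt6-2$ the quotient equals $\Lambda$.
\end{remark}

\section{Conclusions and outlook}
\label{sec:conclusions}

In each Fourier mode, the optimality system is one eddy current equation with the purely imaginary quaternionic coefficient $ik\omega\sigma-j\alpha^{-1/2}$. A single energy identity for this equation gives the main estimate of \cite{W}, the solvability of the system and the corrected estimate for the forward problem. The reduction relies on time-independent coefficients, on control and observation in all of $Q$, and on the absence of control constraints, all of which are part of the setting of \cite{W}. Problems without this symmetry between state and adjoint state would need a further idea.

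\end{document}
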